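# A short proof of the lower complexity bound for lifted inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference aims to answer queries to a probabilistic relational model in time polynomial in the domain size. Jaeger showed that, unless NETIME = ETIME, this cannot be achieved in general. His bound holds even for approximate inference, and even for weighted formulas without quantifiers, function symbols or equality. It applies to algorithms that are also polynomial in the bit length of the weights. We give a short proof of this theorem, in which one quadratic penalty removes both the quantifiers and the equality predicate. The construction also gives a stronger result: the bound holds for one fixed knowledge base with weights 1/4, 2 and 16, and for every additive error below 1/2.

## 1 Introduction

Probabilistic logic languages such as Markov logic (Richardson and Domingos 2006) use a few weighted formulas to define distributions over relational structures of any size. Lifted inference methods try to exploit the symmetry of these distributions. Following Van den Broeck (2011), they are judged by whether their running time is polynomial in the domain size.

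Jaeger (2000) obtained the first limits to this goal by a reduction from first-order spectra. Jaeger (2015) extended the lower bound to approximate inference from formulas without quantifiers, function symbols and equality. That proof encodes Skolem functions by relations, using an induction on the depth of terms. It enforces uniqueness of function values by hard constraints, existence of values by a reward, and equality by a penalty. It then introduces a reference world, whose weight is calibrated with further auxiliary relations. The final knowledge base has fourteen formula schemata.

Other routes are now available for *exact* inference. Van den Broeck, Meert and Darwiche (2014) remove existential quantifiers by cancellation between positive and negative weights. Beame et al. (2015) also remove equality, by interpolation, and prove $\#\mathrm P_1$-hardness. These reductions rely on exact counts, and do not give the bound for a constant additive error. Kuželka and Wang (2020) prove a related bound for marginal polytopes, reusing Jaeger's Skolemization and retaining equality.

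Our proof rests on two observations.

1. If $R(\mathbf u,v)$ holds for $m$ values of $v$, then $R(\mathbf u,v)\wedge R(\mathbf u,v')$ holds for $m^2$ pairs $(v,v')$. Weights on these two formulas can therefore impose the penalty $(m-1)^2$, which vanishes for all $\mathbf u$ exactly when $R$ is the graph of a function. Neither formula contains a quantifier or equality.
2. The only reflexive graph of a function is the identity. So the same penalty also supplies equality.

Four formula schemata then suffice, and no reference world has to be calibrated. As in Jaeger's proof, the only external result needed is the theorem of Jones and Selman.

The reduction from spectra, the use of relations in place of Skolem functions and equality, and the choice of a weight exceeding the number of worlds are all taken from Jaeger (2015). The penalty $(m-1)^2$ is the standard way to express "exactly one" in quadratic optimization; see Lucas (2014), and Hopfield and Tank (1985) for an early use of such penalties. Our contribution is to show that it replaces the rest of the construction.

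Section 2 fixes the framework, and Section 3 recalls the connection between spectra and NETIME. Section 4 proves the lower bound and extends it to fixed weights. Section 5 discusses the treatment of equality and a consequence for the convergence of query probabilities.

## 2 Weighted Feature Models

We use the framework of Jaeger (2015). RFOL is first-order logic with equality, but without function or constant symbols. Relation symbols of arity zero are allowed. The fragment 0-RFOL$^{\neq}$ consists of the RFOL formulas that contain neither quantifiers nor equality.

A *knowledge base* $KB$ is a finite list of weighted formulas $\phi_i:w_i$ with rational weights $w_i\ge 0$. Let $I$ be an interpretation, or *world*, for its signature over $D_n=\{1,\dots,n\}$, where $n\geq1$. Write $\#(\phi_i,I)$ for the number of assignments to the free variables of $\phi_i$ that satisfy $\phi_i$ in $I$. Different variables may take the same value, and for a sentence the count is 0 or 1. The weight and the probability of $I$ are

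$$
W_{KB,n}(I)=\prod_i w_i^{\#(\phi_i,I)},\qquad
P_{KB,n}(I)=\frac{W_{KB,n}(I)}{\sum_J W_{KB,n}(J)},
$$

where $0^0=1$ and $J$ ranges over all worlds on $D_n$.

An instance of $PI(\text{0-RFOL}^{\neq},\mathcal{AT},\emptyset)$ consists of a knowledge base of 0-RFOL$^{\neq}$ formulas, a domain size $n$, and a ground atom $\chi$. There is no evidence. An algorithm solves this class *$\epsilon$-approximately* if it always returns a number within $\epsilon$ of $P_{KB,n}(\chi)$.

We distinguish two requirements on the running time. An algorithm is *polynomial in the domain size* if it takes time polynomial in $n$ whenever the formulas, the weights and the query are fixed. It is *polynomial in the domain size and the representation size of the weights* if it takes time polynomial in $n$ and $l(\mathbf w)$ whenever the formulas and the query are fixed. Here $l(\mathbf w)$ is the total bit length of the numerators and denominators of the weights. The second requirement implies the first.

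## 3 Spectra and Complexity

**Definition 3.1.** For a sentence $\phi$, the *spectrum* $\mathit{spec}(\phi)$ is the set of $n\ge1$ such that $\phi$ has a model with domain $D_n$.

**Example 3.2.** The sentence $\forall x\exists y\,\big(y\ne x\wedge u(y,x)\wedge\forall z\,(u(x,z)\leftrightarrow z=y)\big)$ says that $u$ is the graph of an involution without fixed points. Its spectrum is the set of even positive integers.

ETIME and NETIME are the classes of languages decidable in deterministic and nondeterministic time $2^{O(\ell)}$, respectively, on inputs of length $\ell$.

**Theorem 3.3** (Jones and Selman 1974). *A set of positive integers, written in binary, belongs to NETIME if and only if it is the spectrum of an RFOL sentence.*

**Corollary 3.4.** *If NETIME $\ne$ ETIME, then there is an RFOL sentence $\phi$ for which $n\in\mathit{spec}(\phi)$ cannot be decided in time polynomial in $n$.*

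*Proof.* Take a binary language in NETIME but not in ETIME, and prefix each word with 1. Read as numbers, the resulting words form a spectrum. Time polynomial in $n$ is time $2^{O(\ell)}$ in the binary length $\ell$ of $n$, so a polynomial decision procedure would put the language in ETIME. ∎

## 4 Complexity Results

We first give the complete proof of Jaeger's theorem, and then remove its condition on the weights.

### 4.1 Main Result: the 0-RFOL$^{\neq}$ Case

**Theorem 4.1** (Jaeger 2015, Theorem 4.4). *If NETIME $\neq$ ETIME, then no algorithm solves $PI(\text{0-RFOL}^{\neq},\mathcal{AT},\emptyset)$ 0.2-approximately in time polynomial in the domain size and the representation size of the weights.*

Let $\phi$ be any RFOL sentence. After passing to prenex form and inserting vacuous quantifiers, we may assume that

$$
\phi=\forall x_1\exists y_1\cdots\forall x_k\exists y_k\ \psi(\mathbf x,\mathbf y),
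$$

where $k\ge1$ and $\psi$ is quantifier-free. Extend the signature by a nullary symbol $a()$, a binary symbol $E$, and symbols $F_i$ of arity $i+1$ for $i=1,\dots,k$. Obtain $\psi^E$ from $\psi$ by replacing each equation $v=v'$ with $E(v,v')$, and put

$$
\theta(\mathbf x,\mathbf y):=E(x_1,x_1)\wedge\Big(\Big(\bigwedge_{i=1}^k F_i(x_1,\dots,x_i,y_i)\Big)\rightarrow\psi^E(\mathbf x,\mathbf y)\Big).
$$

Call a world *functional* if each of $E,F_1,\dots,F_k$ is the graph of a total function, with the last argument as the value.

**Proposition 4.2.** *We have $n\in\mathit{spec}(\phi)$ if and only if some functional world on $D_n$ satisfies $\forall\mathbf x\mathbf y\,\theta$.*

*Proof.* Consider a functional world, with $F_i$ the graph of $f_i$. In it, $E$ is reflexive if and only if $E$ is the identity. So the world satisfies $\forall\mathbf x\mathbf y\,\theta$ if and only if $E$ is the identity and

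$$
\psi\big(\mathbf x,f_1(x_1),\dots,f_k(x_1,\dots,x_k)\big)
$$

holds for all $\mathbf x$. The last condition says that the $f_i$ are Skolem functions for $\phi$. An interpretation of the original signature admits such functions exactly when it satisfies $\phi$. ∎

For rational $w\geq1$, let $KB(w)$ be the following 0-RFOL$^{\neq}$ knowledge base. The last two lines are included for each $R\in\{E,F_1,\dots,F_k\}$, and $\mathbf u,v,v'$ are distinct variables.

$$
\begin{array}{lcll}
a() & : & w & \qquad(1)\\
a()\wedge\neg\theta(\mathbf x,\mathbf y) & : & w^{-2} & \qquad(2)\\
R(\mathbf u,v) & : & w^{4} & \qquad(3)\\
R(\mathbf u,v)\wedge R(\mathbf u,v') & : & w^{-2} & \qquad(4)
\end{array}
$$

Let $L(n)$ be the number of ground atoms of the extended signature over $D_n$. Then $L$ is a polynomial, and there are $2^{L(n)}$ worlds. Call a world on $D_n$ *wrong* if its truth value for $a()$ differs from the truth value of "$n\in\mathit{spec}(\phi)$".

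**Proposition 4.3.** *Under $P_{KB(w),n}$, the wrong worlds have total probability at most $2^{L(n)}/w$.*

*Proof.* A *row* is a pair $\rho=(R,\mathbf d)$, where $R\in\{E,F_1,\dots,F_k\}$ and $\mathbf d$ is a tuple of values for all but the last argument of $R$. The number $K$ of rows does not depend on the world.

In a world $I$, let $m_\rho$ be the number of $e\in D_n$ with $I\models R(\mathbf d,e)$. Through (3) and (4), the row $\rho$ contributes the factor

$$
w^{4m_\rho-2m_\rho^2}=w^{2-2(m_\rho-1)^2}
$$

to the weight of $I$. Hence $W_{KB(w),n}(I)=w^{2K+s(I)}$, where

$$
s(I)=\#(a(),I)-2c(I),\qquad
c(I)=\#(a()\wedge\neg\theta,I)+\sum_\rho(m_\rho-1)^2. \tag{5}
$$

The cost $c(I)$ is a non-negative integer. It is zero exactly when $I$ is functional and satisfies $a()\rightarrow\forall\mathbf x\mathbf y\,\theta$. Since $a()$ does not occur in $\theta$, Proposition 4.2 gives two cases.

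- If $n\in\mathit{spec}(\phi)$, some world $I^*$ with $a()$ true has cost zero, so $s(I^*)=1$. Every wrong world $I$ has $a()$ false, so $s(I)\le0$.
- If $n\notin\mathit{spec}(\phi)$, let $I^*$ be any functional world with $a()$ false, so $s(I^*)=0$. Every wrong world $I$ has $a()$ true, hence $c(I)\geq 1$ and $s(I)\le-1$.

In both cases, each wrong world weighs at most $1/w$ times as much as $I^*$, and so has probability at most $1/w$. There are at most $2^{L(n)}$ wrong worlds. ∎

*Proof of Theorem 4.1.* Take $\phi$ from Corollary 3.4. Given $n$, put $w=2^{L(n)+2}$. The formulas of $KB(w)$ do not depend on $n$. Its weights have polynomially many bits and can be written down in time polynomial in $n$.

By Proposition 4.3, $P_{KB(w),n}(a())$ is at least $3/4$ if $n\in\mathit{spec}(\phi)$, and at most $1/4$ otherwise. Comparing a 0.2-approximation with $1/2$ distinguishes the two cases. An algorithm as in the theorem would therefore decide $\mathit{spec}(\phi)$ in time polynomial in $n$, a contradiction. ∎

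### 4.2 The Fixed-Weight Case

Jaeger (2015, Section 4.3) notes that Theorem 4.1 leaves room for approximation algorithms that are polynomial in $n$ but not in $l(\mathbf w)$. These can be excluded as well.

**Theorem 4.4.** *For every RFOL sentence $\phi$ there is a 0-RFOL$^{\neq}$ knowledge base $KB_\phi$, with weights in $\{1/4,2,16\}$, such that for all $n\ge2$*

$$
P_{KB_\phi,n}(a())\ge1-2^{-n}\ \text{ if } n\in\mathit{spec}(\phi),\qquad
P_{KB_\phi,n}(a())\le2^{-n}\ \text{ otherwise.}
$$

*Consequently, if NETIME $\ne$ ETIME, there is one such knowledge base for which $P_{KB_\phi,n}(a())$ cannot be $\epsilon$-approximated in time polynomial in $n$, for any constant $\epsilon<1/2$.*

The proof is in the appendix. It uses the familiar dependence of grounding counts on the domain size (see, e.g., Poole et al. 2014): an idle free variable multiplies a count by $n$, which amounts to raising the weight to the power $n$.

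## 5 Equality and Convergence

The main simplification comes from the fact that the penalty on $F_i$ does not mention $E$. All terms of the cost in (5) are non-negative, so no violation can pay for another.

In Jaeger's construction, uniqueness of function values is expressed through $E$, and the two mechanisms interact. Each tuple of a Skolem relation earns a factor $w$, and each pair in $E$ costs a factor $1/w$. Enlarging $E$ thus permits additional rewarded tuples.

The estimate in the appendix of arXiv:1204.3255 does not account for this. For example, take $\phi=\forall x\exists y\forall z\,(y=z)$ and $n\ge2$, so that $n\notin\mathit{spec}(\phi)$. Making both $E$ and the Skolem relation full gives a model of $a()$ of weight $w^{n^2}w^{-n^2}=1$, whereas the estimate used there would bound its weight by $1/w$. The natural repair is a much heavier penalty on $E$. The statement of the theorem is unaffected, and our proof needs no such separation of scales.

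Jaeger (2015, Section 5) also observes that query probabilities need not converge as $n\to\infty$ when full RFOL is allowed. Theorem 4.4 shows, without any complexity assumption, that they can follow an arbitrary spectrum already in 0-RFOL$^{\neq}$ with fixed positive weights. For the sentence of Example 3.2, the probability of $a()$ tends to 1 along the even domain sizes and to 0 along the odd ones.

## 6 Conclusion

Two weighted formulas suffice to favour graphs of functions over all other relations, and this one device provides both Skolem functions and equality. The lower bound for approximate lifted inference then follows from a single formula for the weight of a world. It holds with fixed weights and for every additive error below $1/2$. That range is optimal, since the constant answer $1/2$ always has error at most $1/2$.

## Appendix A Proofs

*Proof of Theorem 4.4.* Since $L$ is a polynomial, there is an integer $r$ with $n^r\ge L(n)+n$ for all $n\ge2$. Take new variables $z_1,\dots,z_r$, and obtain $KB_\phi$ from $KB(2)$ by conjoining every formula with

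$$
\bigwedge_{j=1}^r\big(E(z_j,z_j)\vee\neg E(z_j,z_j)\big).
$$

The weights are $2$, $1/4$ and $16$, and every count is multiplied by $n^r$. On $D_n$, therefore, $KB_\phi$ gives each world the same weight as $KB(2^{n^r})$ does. By Proposition 4.3, the wrong worlds have probability at most $2^{L(n)-n^r}\le2^{-n}$.

For the second claim, take $\phi$ from Corollary 3.4 and let $\epsilon<1/2$. For all but finitely many $n$ we have $\epsilon+2^{-n}<1/2$, and then comparing an $\epsilon$-approximation with $1/2$ decides whether $n\in\mathit{spec}(\phi)$. The remaining answers can be stored in a finite table. A polynomial-time approximation would thus contradict the choice of $\phi$. ∎
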